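\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\B}{\mathcal B}
\newcommand{\piref}{\pi_{\mathrm{ref}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Solo}{\mathrm{Solo}}
\newcommand{\Joint}{\mathrm{Joint}}

\title{The Price of Overlap in Groupwise Alignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Brodkey, Tamez, and Roth learn, from Bradley--Terry comparisons with inverse temperature $\beta$, one policy with asymptotic distortion $D=\frac\beta2\coth\frac\beta2$ on each of $K$ overlapping groups. The matching lower bound works by hiding a group's best response. We show that overlap forces the same loss when every group's best response is known. Give the learner unlimited comparisons and the \emph{exact distribution of utility vectors in every group}. Disjoint groups can then have distortion one. For overlapping groups, the optimal distortion lies in $[\rho_0-2,\rho_0]$, where $\rho_0/D+(1-1/D)\rho_0^2/K=1$. It converges to exactly $D$ as $K\to\infty$, and to exactly $\sqrt K$ as $\beta\to\infty$ when $K$ is a square. An efficient algorithm attains the upper bound. The phenomenon also occurs without side information: the best guarantee that a given set of comparison probabilities supports for all groups together can be worse than the one it supports for each group separately by a factor of order $\min\{D,\sqrt K\}$, and this order is tight.
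\end{abstract}

\section{Introduction}

Pairwise comparisons reveal only part of what users gain from a response. \citet{golz2025} (GHY) quantify the resulting loss by \emph{distortion}, the ratio of the best feasible lottery's welfare to the welfare a learner achieves. When each user supplies one Bradley--Terry comparison with inverse temperature $\beta$, the optimal distortion is
\[
D:=\frac\beta2\,\frac{e^\beta+1}{e^\beta-1},
\]
and Nash learning from human feedback (NLHF) \citep{munos2024} attains it. \citet{brodkey2026} (BTR) give an algorithm, GLHF, that attains $D$ on $K$ overlapping groups at once. In the worst case, overlap therefore costs no additional distortion.

BTR prove that $D$ is optimal using GHY's instances, in which context is uninformative and a group's best response cannot be identified. Overlap plays no part in that argument. This suggests that the guarantee could be improved whenever each group is well understood, for example because a survey has measured its utilities or because its comparisons leave no doubt about its best response. For disjoint groups, either condition gives distortion one. We determine how much improvement is possible when groups overlap. With many groups, there is essentially none.

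\subsection{Model and results}

We use BTR's model, with $m$ responses, $K$ groups, a Kullback--Leibler (KL) ball of feasible lotteries, and one comparison per user. The learner sees all memberships of every user, in training and at deployment.

\paragraph{Known group utilities do not remove the factor $D$.}
Tell the learner the exact law of the utility vector within each group. Theorem~\ref{thm:main} determines the optimal distortion within an additive $2$, for every $K$ and $\beta$. Up to this error, it is the positive root $\rho_0$ of
\begin{equation}
\frac{\rho_0}{D}+\Bigl(1-\frac1D\Bigr)\frac{\rho_0^2}{K}=1.
\label{eq:root}
\end{equation}
The root lies between $0.6\min\{D,\sqrt K\}$ and $\min\{D,\sqrt K\}$. The side information thus loses its value once $K$ is much larger than $D^2$. In the hard instances, NLHF run on any one group returns that group's welfare-maximizing response.

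\paragraph{A matching algorithm.}
The upper bound needs only the groups' masses and mean utilities, and its sample complexity is logarithmic in $K$ (Theorem~\ref{thm:algorithm}). Unlike GLHF, the algorithm sometimes serves a user the lottery of a group to which they do not belong. Mixing only the optimal lotteries of a user's own groups can give distortion of order $K$ instead of $\sqrt K$.

\paragraph{The price of overlap from comparisons alone.}
Without side information, one can ask for the best guarantee that the observed comparison probabilities justify. We construct data that certify distortion $1+\epsilon$ for each group separately, while every common policy risks distortion at least $\beta/2-\log\beta-1$ on some group. This is $(1-o(1))D$ as $\beta\to\infty$. For every $K$ and $\beta$, the largest gap between the separate and joint guarantees is $\Theta(\min\{D,\sqrt K\})$ (Theorems~\ref{thm:certified-lower} and~\ref{thm:certified-upper}).

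\paragraph{Relation to earlier work.}
We use two ideas of GHY: their linearization inequality, and the observation that a few intense preferences can produce the same comparisons as many mild ones. The new step in our main lower bound moves intensity between intersections of groups while preserving every group's utility law. Our algorithm borrows GLHF's weighted mixture, in which comparison margins cancel, and adds a second cancellation between the groups' welfares. Section~\ref{sec:related} gives further comparisons.

\section{Preliminaries}

A user has a \emph{context} $X\subseteq[K]$, the nonempty set of groups containing them, and a hidden utility vector $U\in[0,1]^m$. BTR's policies also depend only on these memberships. We assume $K\ge2$, write $G_k(x)=\mathbf 1[k\in x]$, and require $p_k:=\Pr(k\in X)>0$. Logarithms are natural.

\paragraph{Policies and welfare.}
A \emph{lottery} is a distribution on the alternatives $[m]$, and we identify an alternative with its point mass. Given a full-support reference $\piref$ and a radius $\tau$, the feasible set is the compact convex set $\B=\{q:\KL(q\|\piref)\le\tau\}$. In the \emph{social choice setting}, $\B$ contains all lotteries. A \emph{policy} $\pi$ maps contexts to $\B$. An \emph{instance} consists of $\B$ and a law of $(X,U)$. Define
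\[
w_x(q):=\E[q^\top U\mid X=x],\qquad
W_k(\pi):=\E[w_X(\pi(X))\mid k\in X],\qquad
W_k^\star:=\max_{q\in\B}W_k(q).
\]
We abbreviate $w_x(\pi(x))$ to $w_x(\pi)$. The distortion of $\pi$ on group $k$ is $W_k^\star/W_k(\pi)$.

\paragraph{Comparisons.}
The learner meets $T$ independent users. It observes each context and may query one adaptively chosen pair $\{a,a'\}$. The user chooses $a$ with probability $(1+e^{-\beta(U(a)-U(a'))})^{-1}$, where $\beta$ is known. Put
\[
F(z):=\frac{\tanh(\beta z/2)}{\tanh(\beta/2)},\qquad
M_{aa'}(x):=\E[F(U(a)-U(a'))\mid X=x],\qquad
\theta:=\frac1D.
\]
The \emph{margin} matrix $M(x)$ is antisymmetric. Its entries are win-minus-loss probabilities divided by $\tanh(\beta/2)$. Instances with the same context law and margins therefore generate identically distributed training data.

The function $F$ is odd, and it is concave on $[0,1]$ with $F(1)=1$ and $F'(0)=D$. Hence $z\le F(z)\le Dz$ on $[0,1]$. Considering the two signs of $u-v$ gives GHY's linearization, $F(u-v)\le Du-v$ for $u,v\in[0,1]$. Averaging it shows that, for all lotteries $q,q'$,
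\begin{equation}
w_x(q')\ge\theta\bigl(w_x(q)-q^\top M(x)q'\bigr).
\label{eq:linear}
\end{equation}

\begin{definition}[Informed learners]
An \emph{informed learner} also receives, for every $k$, the mass $p_k$ and the law of $U$ given $k\in X$. Let $\rho(K,\beta)$ be the infimum of those $d$ for which some informed learner's output $\widehat\pi_T$ satisfies
\[
\liminf_{T\to\infty}\E[W_k(\widehat\pi_T)]\ge W_k^\star/d
\]
for every instance with $K$ groups and every $k$.
\end{definition}

\begin{example}[Group averages leave intersections undetermined]
Let the contexts $\{1\},\{1,2\},\{2\}$ be equally likely. Raising an alternative's mean utility by $\delta$ at $\{1,2\}$ and lowering it by $\delta$ at the other two contexts changes neither group's average. It can nevertheless change the welfare of a policy that treats the contexts differently.
\end{example}

\section{Distortion when every group is understood}
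\label{sec:results}

\begin{theorem}[Optimal distortion with known group utilities]
\label{thm:main}
For every $K\ge2$ and $\beta>0$, the root $\rho_0$ of \eqref{eq:root} satisfies
\[
\rho_0-2\le\rho(K,\beta)\le\rho_0.
\]
Moreover, $\lim_{K\to\infty}\rho(K,\beta)=D$ for every $\beta$, and $\lim_{\beta\to\infty}\rho(K,\beta)=\sqrt K$ for every square $K$. The lower bounds hold in the social choice setting with $m=K$, even if the learner also knows the context law and all margins.
\end{theorem}

Evaluating the left side of \eqref{eq:root} at $1$, $D$, and $\sqrt K$ gives $1\le\rho_0<D$ and $\rho_0\le\sqrt K$. Thus $c:=1/\rho_0$ satisfies
\begin{equation}
c(c-\theta)=\frac{1-\theta}{K},\qquad \theta<c\le1,\qquad c^2\ge\frac1K.
\label{eq:c}
\end{equation}
The upper bound in Theorem~\ref{thm:main} follows from a finite-sample guarantee, proved in Section~\ref{sec:analysis}.

\begin{theorem}[Attaining the upper bound]
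\label{thm:algorithm}
Let $p=\min_kp_k$ and $T\ge4m\log(K)/p$. Given the groups' masses and mean utility vectors, Algorithm~\ref{alg:main} returns a feasible policy $\widehat\pi$ such that, for every $k$,
\[
\E[W_k(\widehat\pi)]\ge\frac{W_k^\star}{\rho_0}
-2\Bigl(1+\frac2\beta\Bigr)\sqrt{\frac{m\log K}{Tp}}.
\]
\end{theorem}

\subsection{Why knowing each group is not enough}

We build $K$ indistinguishable instances. Alternative $k$ is best for group $k$ in all of them. In instance $j$, however, members of group $j$ gain little from the best alternatives of their other groups. The learner cannot tell which of a user's groups needs to be served.

\begin{proposition}[Instances that agree on every group]
\label{prop:lower}
Let $2\le n\le K/2$ be an integer and let $h\in(0,1)$. Set
\[
\theta_h=\frac h{F(h)},\qquad b=\frac n{K-1},\qquad\sigma=\frac{n-1}{K-n}.
\]
There are $K$ social choice instances with $m=K$ that have the same context law, the same margins at every context, and the same utility law in every group. In each, alternative $k$ maximizes group $k$'s welfare and has a positive group-average margin over every other alternative. For every informed learner and every $T$, there is a $j$ such that, in instance $j$,
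\begin{equation}
\frac{\E[W_j(\widehat\pi_T)]}{W_j^\star}
\le\frac{\max\{\theta_h+(1-\theta_h)/n,\ \sigma\}+b\theta_h}{1+b\theta_h}.
\label{eq:lower}
\end{equation}
\end{proposition}

\begin{proof}
\emph{Contexts and users.}
Give each $n$-element subset of $[K]$ weight $\omega(x)=\binom{K-1}{n-1}^{-1}$ and each singleton weight $\omega(x)=b$. Draw $X$ in proportion to these weights. Each group has weight $1$ on $n$-sets and weight $b$ on its singleton.

Let $\sigma'=(K-n-1)/(K-n)$. The following table defines a \emph{score} $s_x(a)$ and, for instance $j$, its \emph{intense part} $v_x^j(a)$.
\begin{center}
\begin{tabular}{llccc}
\toprule
Context & Alternative & $s_x(a)$ & $v^j_x(a)$ if $j\in x$ & $v^j_x(a)$ if $j\notin x$\\
\midrule
$|x|=n$ & $a\in x$ & $1$ & $\mathbf 1[a=j]$ & $\sigma'$\\
$|x|=n$ & $a\notin x$ & $\sigma$ & $\sigma$ & $0$\\
$|x|=1$ & $a\in x$ & $1$ & $0$ & $1$\\
$|x|=1$ & $a\notin x$ & $0$ & $0$ & $0$\\
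\bottomrule
\end{tabular}
\end{center}
Note that $0\le v_x^j(a)\le s_x(a)\le1$. Let $\mu=F(h)/K$, and let $e_a$ be the $a$th coordinate vector. At context $x$ of instance $j$, set, for each $a$,
\begin{equation}
\Pr(U=e_a\mid x)=\mu\,v_x^j(a),\qquad
\Pr(U=he_a\mid x)=\mu\,\frac{s_x(a)-v_x^j(a)}{F(h)}.
\label{eq:users}
\end{equation}
These probabilities sum to at most one, and the remaining users have $U=0$. Then
\[
M_{aa'}(x)=\mu\bigl(s_x(a)-s_x(a')\bigr),\qquad
w^j_x(a)=\mu\bigl(\theta_hs_x(a)+(1-\theta_h)v^j_x(a)\bigr).
\]
In particular, the margins do not depend on $j$.

\emph{The group laws agree.}
Let $r=(n-1)/(K-1)$. Among the $n$-sets containing $k$, a fraction $r$ contain a specified second element. A fraction $r'=r(K-n)/(K-2)$ contain that element and omit a specified third. The total $\sum_{x\ni k}\omega(x)v^j_x(a)$ is therefore
\[
\begin{cases}
1,&a=k=j,\\
(1-r)\sigma'+b=1,&a=k\ne j,\\
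(1-r)\sigma=r,&k=j\ne a,\\
r,&a=j\ne k,\\
r'(\sigma+\sigma')=r,&a,k,j\text{ distinct}.
\end{cases}
\]
Whatever $j$ is, this total equals $1$ for $a=k$ and $r$ for $a\ne k$. Since \eqref{eq:users} is linear in $(s,v^j)$, the utility law of group $k$ is the same in all instances.

The corresponding total of $s_x(a)$ is $1+b$ for $a=k$ and $2r<1$ otherwise. So alternative $k$ has both the largest average score and the largest welfare in group $k$, and
\[
W_k^\star=\frac{\mu(1+b\theta_h)}{1+b}.
\]

\emph{Some group loses.}
The learner's input has the same law in all instances, so its expected output is a single policy $\bar\pi$. For an $n$-set $x$,
\[
\frac1{n\mu}\sum_{j\in x}w^j_x(a)=
\begin{cases}
\theta_h+(1-\theta_h)/n,&a\in x,\\
\sigma,&a\notin x.
\end{cases}
\]
Also $w^j_{\{j\}}(a)\le\mu\theta_h$ for every $a$. The pairs $(j,x)$ with $j\in x$ and $|x|=n$ have total weight $K$. Hence
\[
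\frac1K\sum_j\sum_{x\ni j}\omega(x)w_x^j(\bar\pi)
\le\mu\bigl(\max\{\theta_h+(1-\theta_h)/n,\sigma\}+b\theta_h\bigr).
\]
The inner sum is $(1+b)\E[W_j(\widehat\pi_T)]$ in instance $j$. Some $j$ is at or below the average, which proves \eqref{eq:lower}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Theorem~\ref{thm:algorithm} gives $\rho(K,\beta)\le\rho_0\le\min\{D,\sqrt K\}$. In Proposition~\ref{prop:lower}, one $j$ satisfies \eqref{eq:lower} for infinitely many $T$. Since $\theta_h\to\theta$ as $h\downarrow0$,
\begin{equation}
\rho(K,\beta)\ge
\frac{1+b\theta}{\max\{\theta+(1-\theta)/n,\sigma\}+b\theta}.
\label{eq:rho-lower}
\end{equation}
Take $n=\lfloor\sqrt K\rfloor$. As $K\to\infty$, the quantities $1/n$, $b$, and $\sigma$ vanish, so the right side tends to $D$. If $K=n^2$, then $\sigma=1/n$, and the right side tends to $n$ as $\beta\to\infty$. This proves both limits.

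Instances with constant positive utilities show that $\rho(K,\beta)\ge1$. For the additive bound we may therefore assume $c<1/3$. Take $n=\lceil cK\rceil$. By \eqref{eq:c},
\[
3<1/c\le n\le K(c+c^2)<K/2.
\]
Put $\phi=c/(1-c-c^2)<1$. Using \eqref{eq:c} again,
\[
\theta+\frac{1-\theta}n\le c\le\phi,\qquad
\sigma\le\phi,\qquad
b\theta\le\frac{c+c^2}{1-c^2}\,c\le c\phi.
\]
Because $(1+z)/(\phi+z)$ decreases in $z\ge0$, \eqref{eq:rho-lower} gives
\[
\rho(K,\beta)\ge\frac{1+c\phi}{\phi+c\phi}
=\frac{\rho_0(\rho_0-1)}{\rho_0+1}>\rho_0-2.\qedhere
\]
\end{proof}

For example, at $\beta=20$ and $K=100$, where $D\approx10$, taking $n=14$ in \eqref{eq:rho-lower} places $\rho(K,\beta)$ between $5.6$ and $6.4$.

\paragraph{The population law does not help.}
Add the universal group as group $K+1$. Add also one context of weight $r$ that belongs to no other group, with $s\equiv1$ and $v^j=e_j$. The population total of $v^j(a)$ is then $1+r$ for all $a$ and $j$. The instances now share their population utility law as well, and \eqref{eq:lower} is unchanged.

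\subsection{Without side information: groups with certified optima}

We return to learners that see only comparisons. Call an instance \emph{consistent} with a given one if it has the same feasible set, context law, and margins.

\begin{definition}[Separate and joint guarantees]
Let $d_k(\pi)$ be the infimum of those $d\ge0$ such that $W_k^\star\le d\,W_k(\pi)$ in every consistent instance. Define
\[
\Solo:=\max_k\inf_\pi d_k(\pi),\qquad
\Joint:=\inf_\pi\max_kd_k(\pi).
\]
\end{definition}

Thus $\Solo$ is the guarantee that the data support for any one group served on its own. The value $\Joint$ is the best guarantee they support for all groups at once. No learner can improve on $\Joint$ in expected welfare, because its expected output is the same in all consistent instances. We always have $\Solo\le\Joint$, with equality for disjoint groups.

\begin{theorem}[Certified optima cannot be combined]
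\label{thm:certified-lower}
There is an absolute constant $c_0>0$ such that the following hold for all $K\ge4$, $\beta\ge32$, and $\epsilon\in(0,1)$.
\begin{enumerate}[label=(\alph*)]
\item Some instance has $\Solo\le1+\epsilon$ and $\Joint\ge c_0\min\{\beta,\sqrt K\}$.
\item If $K$ is large enough in terms of $\beta$, some instance has $\Solo\le1+\epsilon$ and $\Joint\ge\beta/2-\log\beta-1$.
\item Some social choice instance has $\Solo\le1$ and $\Joint\ge c_0\min\{\beta/\log\beta,\sqrt K\}$.
\end{enumerate}
In each case, a single alternative per group achieves the bound on $\Solo$.
\end{theorem}

\begin{theorem}[The gap is never larger]
\label{thm:certified-upper}
Every instance satisfies
\[
\Joint\le\min\{D,\ 2\sqrt{2K}+2\}\cdot\Solo.
\]
\end{theorem}

Appendix~\ref{app:certified} proves Theorem~\ref{thm:certified-lower}, and Section~\ref{sec:merge} proves Theorem~\ref{thm:certified-upper}. Together they show that the supremum of $\Joint/\Solo$ is $\Theta(\min\{D,\sqrt K\})$. Parts (a) and (b) use the KL constraint. We do not determine whether the logarithm in part (c) is necessary. Theorem~\ref{thm:certified-upper} concerns exact margins and makes no claim about sample complexity.

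\section{Learning with known group welfare}

Let $q_j\in\B$ maximize $W_j$, and put $V_{kj}:=p_kW_k(q_j)$. These quantities depend only on the groups' masses and mean utilities. The algorithm maintains one positive weight $y_j$ per group.

\paragraph{The policy.}
Define
\begin{equation}
Y(x):=\sum_{k\in x}y_k,\qquad
\nu_y(x):=\frac1{Y(x)}\sum_{k\in x}y_kq_k,\qquad
\pi_y(x):=\alpha\,\nu_y(x)+\lambda\sum_{k=1}^Kq_k,
\label{eq:policy}
\end{equation}
where
\[
\alpha:=\frac c{2c-\theta},\qquad\lambda:=\frac{c-\theta}{K(2c-\theta)}.
\]
Since $\alpha+K\lambda=1$, the policy is feasible. By \eqref{eq:c},
\begin{equation}
\alpha\theta+2\sqrt{(1-\theta)\alpha\lambda}
=\frac{c\theta+2c(c-\theta)}{2c-\theta}=c.
\label{eq:balance}
\end{equation}

The last term of \eqref{eq:policy} includes groups that do not contain the user. Some such term is necessary. If a learner serves only alternatives $a\in x$, the proof of Proposition~\ref{prop:lower} gives \eqref{eq:lower} with $\sigma$ deleted from the maximum. With $n=\lfloor K/2\rfloor$, the resulting distortion bound tends to $\lfloor K/2\rfloor$ as $h\downarrow0$ and $\beta\to\infty$.

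\paragraph{The update.}
Each weight responds to the observed comparison and to the known quantity
\[
\chi_j(y):=\min\Bigl\{p_j,\ \lambda\sum_k\frac{y_k}{y_j}V_{kj}\Bigr\}
-\lambda\sum_kV_{jk}\ \in[-p_j,p_j].
\]
The first term bounds what group $j$ loses by sharing users with other groups. It is large only if those groups value $q_j$, in which case they benefit from the last term of \eqref{eq:policy}. The second term is group $j$'s own benefit from that part of the policy.

\begin{algorithm}[htbp]
\caption{Groupwise learning with known group welfare}
\label{alg:main}
\begin{algorithmic}[1]
\State Set $\kappa=1+2/\beta$, $\eta=\kappa^{-1}\sqrt{\log(K)/(mTp)}$, and $y_{1,j}=1$ for all $j$.
\For{$t=1,\ldots,T$}
\State Observe $X_t$. Draw $A_t\sim\nu_{y_t}(X_t)$ and, independently, $B_t$ uniformly from $[m]$.
\State If $A_t=B_t$, set $S_t=0$. Otherwise query the pair, and set $S_t=1$ if $B_t$ wins and $S_t=-1$ if it loses.
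\For{each group $j$}
\State $\widehat g_{t,j}=\frac{2\alpha m}\beta G_j(X_t)q_j(B_t)S_t+\chi_j(y_t)$.
\State $y_{t+1,j}=y_{t,j}(1+\eta\widehat g_{t,j})$.
\EndFor
\EndFor
\State \Return $\widehat\pi=\frac1T\sum_{t=1}^T\pi_{y_t}$.
\end{algorithmic}
\end{algorithm}

Once the $q_j$ and $V_{kj}$ have been computed, each round takes $O(K^2+Km)$ arithmetic operations.

\section{Why the upper bounds hold}
\label{sec:analysis}

\subsection{Balancing the groups' shortfalls}

Define
\[
g_j(y):=\alpha\theta\,\E[G_j(X)q_j^\top M(X)\nu_y(X)]+\chi_j(y).
\]
This quantity bounds group $j$'s shortfall from its target, and its weighted sum over groups is nonpositive.

\begin{lemma}[Shortfalls cancel]
\label{lem:cancel}
For all positive weights $y$ and every $j$,
\[
p_jW_j(\pi_y)\ge c\,p_jW_j^\star-g_j(y),
\qquad\text{and}\qquad
\sum_ky_kg_k(y)\le0.
\]
\end{lemma}

\begin{proof}
Fix $j$. For $x\ni j$, let $z(x)=y_j/Y(x)$. Apply \eqref{eq:linear} with $q=q_j$ to each component $q_k$ of $\nu_y(x)$ with $k\ne j$. Since $q_j^\top M(x)q_j=0$,
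\begin{equation}
w_x(\nu_y)\ge\bigl(\theta+(1-\theta)z(x)\bigr)w_x(q_j)
-\theta\,q_j^\top M(x)\nu_y(x).
\label{eq:local}
\end{equation}
By the AM--GM inequality and \eqref{eq:balance}, $\alpha(\theta+(1-\theta)z)\ge c-\lambda/z$ for every $z>0$. Consequently,
\begin{align*}
I_j&:=\E\bigl[G_j(X)\,\alpha\bigl(\theta+(1-\theta)z(X)\bigr)w_X(q_j)\bigr]\\
&\ge cV_{jj}-\frac\lambda{y_j}\E[G_j(X)Y(X)w_X(q_j)]
\ \ge\ cV_{jj}-\lambda\sum_k\frac{y_k}{y_j}V_{kj}.
\end{align*}
The last step drops the factor $G_j$, using nonnegativity of utilities. We also have $I_j\ge0\ge cV_{jj}-p_j$. From \eqref{eq:policy} and \eqref{eq:local},
\[
p_jW_j(\pi_y)\ge I_j-\alpha\theta\,\E[G_j(X)q_j^\top M(X)\nu_y(X)]+\lambda\sum_kV_{jk}.
\]
Substituting the better of the two bounds on $I_j$ proves the first claim, because $V_{jj}=p_jW_j^\star$.

For the second, $\sum_jy_jG_j(x)q_j=Y(x)\nu_y(x)$, so the weighted margin terms sum to zero by antisymmetry. The remaining terms satisfy
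\[
\sum_jy_j\chi_j(y)\le\lambda\sum_{j,k}y_kV_{kj}-\lambda\sum_{j,k}y_jV_{jk}=0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:algorithm}]
Let $\E_t$ denote expectation given the history before round $t$. Given $X_t,A_t,B_t$, the mean of $(2/\beta)S_t$ is $\theta M_{B_tA_t}(X_t)$. Hence $\E_t[\widehat g_{t,j}]=g_j(y_t)$. Since $\E[m^2q_j(B_t)^2]\le m$,
\[
|\widehat g_{t,j}|\le\kappa m,\qquad
\E_t[\widehat g_{t,j}^2]\le\Bigl(\frac2\beta\sqrt{mp_j}+p_j\Bigr)^2\le\kappa^2mp_j.
\]
The assumption on $T$ gives $|\eta\widehat g_{t,j}|\le1/2$, so all weights stay positive. By Lemma~\ref{lem:cancel}, $\sum_jy_{t,j}$ is a supermartingale. Jensen's inequality then gives $\E[\log y_{T+1,j}]\le\log K$. Using $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, we obtain
\[
\frac1{Tp_j}\sum_{t=1}^T\E[g_j(y_t)]
\le\frac{\log K}{\eta Tp_j}+\eta\kappa^2m
\le2\kappa\sqrt{\frac{m\log K}{Tp}}.
\]
Averaging the first inequality of Lemma~\ref{lem:cancel} over the rounds completes the proof.
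\end{proof}

\subsection{Combining separate guarantees}
\label{sec:merge}

\begin{proof}[Proof of Theorem~\ref{thm:certified-upper}]
Fix $d>\Solo$ and choose policies $\pi_k$ with $d_k(\pi_k)<d$.

\emph{The factor $D$.}
By the minimax theorem and antisymmetry, each context has a lottery $\pi(x)\in\B$ with $q^\top M(x)\pi(x)\le0$ for all $q\in\B$. In every consistent instance, \eqref{eq:linear} gives $W_k(\pi)\ge\theta W_k(\pi_k)$. Hence $\Joint\le Dd$.

\emph{Reduction for the square-root factor.}
The mean utility vectors compatible with $M(x)$ form a convex set. Any choice of one such vector per context is realized by a consistent instance, which we denote by $w=(w_x)_x$. Let $R=\lceil\sqrt{2K}\rceil$ and $C=R+1+2K/R\le2\sqrt{2K}+2$. We seek a policy $\pi$ such that
\begin{equation}
\E_X[G_J(X)w_X(q)]\le Cd\,\E_X[G_J(X)w_X(\pi)]
\label{eq:goal}
\end{equation}
for every triple of a group $J$, a lottery $q\in\B$, and a consistent $w$. These constraints are affine on a compact convex set of policies. By compactness and the minimax theorem, it suffices to show that, for each finitely supported distribution of triples, some policy satisfies \eqref{eq:goal} on average.

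Fix such a distribution, and let $\E$ average over both the triple and an independent $X$. Put $y_k=\Pr(J=k)$, and number the groups so that $y_1\ge\cdots\ge y_K$. Let $\bar w_x$ be the mean of $w_x$ given $J\in x$. If that event has probability zero, use any compatible vector. By convexity, $\bar w$ is consistent. Let $\pi(x)$ maximize $\bar w_x$ over $\B$, and define
\[
Q:=\E[G_J(X)w_X(\pi)],\qquad u_k:=\E_X[G_k(X)\bar w_X(\pi_k)].
\]
The choice of $\pi$ gives
\begin{equation}
\E[G_J(X)w_X(\pi')]\le Q\ \text{ for every policy }\pi',
\qquad\sum_ky_ku_k\le Q.
\label{eq:greedy}
\end{equation}
For a set $S$ of contexts in group $k$, the instance that equals $w$ on $S$ and $\bar w$ elsewhere is consistent. Applying the guarantee of $\pi_k$ to this instance yields
\begin{equation}
\E_X[\mathbf 1_S(X)w_X(q)]\le d\,\E_X[\mathbf 1_S(X)w_X(\pi_k)]+d\,u_k.
\label{eq:hybrid}
\end{equation}
We split the left side of \eqref{eq:goal} according to the rank $N_J(x):=|\{k\in x:k\le J\}|$.

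\emph{Small ranks.}
Use \eqref{eq:hybrid} with $k=J$ and $S=\{x\ni J:N_J(x)\le R\}$. For $\ell\le R$, let $\pi^{(\ell)}(x)=\pi_k(x)$, where $k$ is the $\ell$th smallest element of $x$; if there is none, use any feasible lottery. By \eqref{eq:greedy},
\[
\E[G_J\mathbf 1[N_J\le R]\,w_X(q)]
\le d\sum_{\ell=1}^R\E[G_Jw_X(\pi^{(\ell)})]+d\sum_ky_ku_k
\le d(R+1)Q.
\]

\emph{Large ranks.}
We have $\mathbf 1[N_J>R]\le R^{-1}\sum_{k\le J}G_k$. For each $k\le J$, use \eqref{eq:hybrid} with $S$ the intersection of groups $J$ and $k$. The ordering gives $\Pr(J\ge k)\le Ky_k$, so
\[
\E[G_J\mathbf 1[N_J>R]\,w_X(q)]
\le\frac dR\sum_k\bigl(\E[G_Jw_X(\pi_k)]+Ky_ku_k\bigr)
\le\frac{2dK}RQ.
\]
The two bounds sum to $CdQ$, which is \eqref{eq:goal} on average. Letting $d\downarrow\Solo$ finishes the proof.
\end{proof}

\section{Related work}
\label{sec:related}

\paragraph{Distortion of alignment.}
The closest results are the lower bound of \citet[Theorem~3]{golz2025} and its groupwise form in \citet[Section~3.1]{brodkey2026}. On their instances, an informed learner has distortion one and $\Joint=\Solo$. They therefore give no nontrivial lower bound for either quantity studied here. BTR also improve on $D$ for groups whose best lottery is nearly ideal for each member. That condition concerns individuals, and our results show that knowledge of each group's optimum cannot replace it. \citet{aiyer2026} study how repeated comparisons from the same user reveal average utility. Our lower bounds, like BTR's, assume one comparison per user.

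\paragraph{Distortion in voting.}
Optimizing distortion over the utilities consistent with given data goes back to \citet{boutilier2015}. For ranked ballots with unit-sum utilities, their lower bound and the upper bound of \citet{ebadian2022} give optimal distortion $\Theta(\sqrt m)$. Both papers mix a targeted lottery with a uniform one, as \eqref{eq:policy} does. There, normalization of utilities makes the uniform part valuable. Here its value comes from the cancellation in Lemma~\ref{lem:cancel}. Distributed voting \citep{filos2019} studies the loss from summarizing disjoint districts before choosing one outcome for everyone.

\paragraph{Learning for overlapping groups.}
When individual losses are observed together with memberships, one predictor can compete with every group's best predictor up to vanishing error \citep{blum2020,rothblum2021}. \citet{bergam2026} study a finite-sample price of such guarantees. The loss in our theorems persists with infinite data. Our weight update is the multiplicative rule of \citet{cesa2007}, combined with the sleeping-experts mixture that GLHF also uses.

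\paragraph{Decisions from subgroup summaries.}
Inferring outcomes in intersections from summaries of broad subgroups is a problem of ecological inference. \citet{li2022} show that the subgroup summaries reported in clinical trials can leave very wide bounds on these outcomes. Our construction uses the same kind of ambiguity while also preserving all comparison probabilities, and Theorem~\ref{thm:main} determines its worst-case cost in group welfare.

\appendix
\section{Instances with certified optima}
\label{app:certified}

This appendix proves Theorem~\ref{thm:certified-lower}. The alternatives are $[K]$ and possibly one more, denoted $o$. Every point mass on $[K]$ is feasible, and every feasible lottery puts mass at most $\zeta$ on $o$. If $o$ is absent, $\zeta=0$. At context $x$, call the alternatives in $x$ \emph{contenders} and those in $[K]\setminus x$ \emph{outsiders}. One contender, the \emph{star}, will be much better than the others.

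\begin{lemma}[From one context to all groups]
\label{lem:template}
Let $H,L>0$ and $\gamma\in(0,1]$. Suppose that, for each $x\subsetneq[K]$ and each choice of star in $x$, there is a utility law with the following properties:
\begin{enumerate}[label=(\roman*)]
\item its margins do not depend on the choice of star;
\item the star has mean utility $H$, other contenders have at most $L$, and outsiders have zero;
\item in every law with these margins, each contender's mean utility exceeds each outsider's by at least $\gamma$.
\end{enumerate}
Then there is an instance in which alternative $k$ satisfies $d_k(k)\le1+\zeta/\gamma$ for every $k$, and
\[
\frac1\Joint\le\frac4{\gamma K}+\frac{L+\zeta}H.
\]
\end{lemma}

\begin{proof}
Let $X$ be a uniformly random subset of size $n=1+\lfloor\gamma(K-1)/2\rfloor$. Then $\gamma K/4\le n<K$, and $r:=(n-1)/(K-1)\le\gamma/2$. In instance $j$, the star is $j$ whenever $j\in x$, and is arbitrary otherwise. By (i), these $K$ instances are consistent with one another.

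An alternative $i\in[K]\setminus\{k\}$ is an outsider on a fraction $1-r$ of group $k$. By (iii), every consistent instance has
\[
W_k(k)-W_k(i)\ge(1-r)\gamma-r\ge0,\qquad W_k(k)\ge\gamma.
\]
Therefore $W_k^\star\le W_k(k)+\zeta\le(1+\zeta/\gamma)W_k(k)$.

Now choose $j$ uniformly, and draw a context from group $j$ in instance $j$. Given that context, the star is uniform among its $n$ contenders. Every policy thus has average welfare at most $H/n+L+\zeta$, while $W_j^\star\ge H$ in instance $j$.
\end{proof}

\subsection{With a KL constraint: parts (a) and (b)}

Include $o$, give it reference probability $\xi\le1/2$, and spread the remaining probability uniformly over $[K]$. Set $\tau=\log(2K)$, so every point mass on $[K]$ is feasible. Since
\[
\KL(q\|\piref)\ge q(o)\log(1/\xi)-\log(K+1),
\]
we can make $\zeta$ as small as we wish. Let $t=K^{-1/2}\le1/2$, and choose $\xi$ so that we may take $\zeta=\epsilon t$.

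Put $\bar F(z)=1-F(1-z)$. This function is convex on $[0,1]$, with $\bar F(0)=0$ and $\bar F(1)=1$. Hence $\bar F(z)\le z$, and $\bar F/F$ is nondecreasing on $(0,1]$. Let $s=1-2\log(\beta)/\beta>3/4$, and fix $h\in(0,s)$. The vector $(F(s),\bar F(s))$ lies in the cone spanned by $(F(h),\bar F(h))$ and $(1,1)$. So there are $A,B\ge0$ with
\begin{equation}
AF(h)+B=F(s),\qquad A\bar F(h)+B=\bar F(s).
\label{eq:moments}
\end{equation}
These equations imply
\[
A+B\le\frac1{F(h)},\qquad
B\le\bar F(s)\le1-\tanh(\log\beta)\le\frac2{\beta^2}.
\]
Every user gives utility $1$ to $o$ and $0$ to outsiders. With $\mu=F(h)/4$, their other utilities are as follows.
\begin{center}
\begin{tabular}{lccccc}
\toprule
Probability & $\mu$ & $\mu A$ & $\mu B$ & $t$ & remainder\\
\midrule
Star & $s$ & $0$ & $0$ & $1$ & $0$\\
Every other contender & $0$ & $h$ & $1$ & $1$ & $0$\\
\bottomrule
\end{tabular}
\end{center}
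The first four probabilities sum to at most one.

By the first equation in \eqref{eq:moments}, all contenders tie with one another and have the same margin over each outsider. By the second, the margin $M_{ok}=1-\E[\bar F(U(k))]$ is the same for every contender $k$. The remaining margins do not involve contenders, so (i) holds.

For an outsider $i$, the margin $M_{oi}=1$ forces $U(o)=1$ and $U(i)=0$ almost surely in every law with these margins. In such a law, each contender satisfies
\[
\E[U(k)]\ge\E[\bar F(U(k))]=1-M_{ok}\ge t.
\]
Thus (iii) holds with $\gamma=t$. Property (ii) holds with $H=\mu s+t$ and $L=\mu(Ah+B)+t$. Lemma~\ref{lem:template} gives $\Solo\le1+\epsilon$ and
\begin{equation}
\frac1\Joint\le\frac4{\sqrt K}
+\frac1s\Bigl(\frac h{F(h)}+\frac2{\beta^2}+\frac8{F(h)\sqrt K}\Bigr).
\label{eq:probe}
\end{equation}

For part (a), take $h=1/\beta$. Then $F(h)\ge\tanh(1/2)$, and the right side of \eqref{eq:probe} is $O(1/\beta+1/\sqrt K)$.

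For part (b), let $K\to\infty$ and then $h\downarrow0$. Since $h/F(h)\to\theta\le2/\beta$, the reciprocal of the right side of \eqref{eq:probe} has limit at least
\[
\frac{\beta/2-\log\beta}{1+1/\beta}>\frac\beta2-\log\beta-\frac12.
\]
A small fixed $h$ therefore gives (b) for all sufficiently large $K$.\qed

\subsection{Without a KL constraint: part (c)}

Omit $o$. Let $f(z)=\tanh(\beta z/2)$ and
\[
t=\max\{4\log(\beta)/\beta,\ K^{-1/2}\}\le\tfrac12.
\]
Choose $h$ and $s$ with $f(h)=1/4$ and $f(s)=1/2$. Then $h<s=\log(3)/\beta<t\le1-t$. The addition formula for $\tanh$ gives
\begin{equation}
f(t+z)-f(t)=(1-f(t)^2)f(z)\psi(z),\qquad
\psi(z):=\frac1{1+f(t)f(z)}.
\label{eq:addition}
\end{equation}
Because $\psi$ is strictly decreasing, there is an $\omega\in(0,1)$ with $\psi(s)=(1-\omega)\psi(h)+\omega\psi(1-t)$. Explicitly,
\[
\omega=\frac{f(s)-f(h)}{f(1-t)-f(h)}\cdot
\frac{1+f(t)f(1-t)}{1+f(t)f(s)}\ge\frac13.
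\]
Set $A=2(1-\omega)$ and $B=\omega/(2f(1-t))$. Then $B\ge1/6$ and $A+B\le2$. Moreover,
\begin{equation}
A\varphi(h)+B\varphi(1-t)=\varphi(s)
\qquad\text{for both }\varphi=f\text{ and }\varphi=f\psi.
\label{eq:moments2}
\end{equation}
Outsiders have utility zero. There are three types of users, with probabilities proportional to the weights below.
\begin{center}
\begin{tabular}{lccc}
\toprule
Weight & $A$ & $B$ & $1$\\
\midrule
Star & $t+h$ & $1$ & $t$\\
Every other contender & $t$ & $t$ & $t+s$\\
\bottomrule
\end{tabular}
\end{center}
The case $\varphi=f$ of \eqref{eq:moments2} shows that contenders tie. The case $\varphi=f\psi$, together with \eqref{eq:addition}, shows that they have equal margins over outsiders. This proves (i). Property (ii) holds with $H\ge B/(1+A+B)\ge1/18$ and $L=2t$.

An outsider $i$ beats a contender $k$ with probability at most $e^{-\beta t}$. A user with $U(k)-U(i)\le t/2$ chooses $i$ with probability at least $e^{-\beta t/2}/2$. In every law with these margins, such users therefore have mass at most $2e^{-\beta t/2}\le2/\beta^2$. It follows that
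\[
\E[U(k)-U(i)]\ge\frac t2-\frac4{\beta^2}\ge\frac t4.
\]
Thus (iii) holds with $\gamma=t/4$. Lemma~\ref{lem:template} with $\zeta=0$ gives $\Solo\le1$ and
\[
\frac1\Joint\le\frac{16}{tK}+36t\le52t,
\]
which proves part (c).\qed

\end{document}
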